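\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\DeclareMathOperator{\Int}{int}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{On uncrossing games without skew-supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly polynomial uncrossing of a weighted family of cuts has been derived from games in which the player Red decides how two crossing cuts are replaced, subject to a cross-closed family or a skew-supermodular function.
We ask what happens when this decision is handed to the opponent, Blue, and nothing restricts it.
We show that Red, who now only picks the crossing pair, can still make any weighted family of $m$ bi-partitions of an $n$-set laminar in $O(n^3m)$ iterations, whatever the weights.
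Hence Hirai's uncrossing theorem holds, with the same number of steps, for an arbitrary replacement rule.
A polynomial bound remains when Blue may insert any subset of the four corners.
Examples on five elements show that Red has to look at the weights, and that Blue wins if the two replacements may be mixed.
\end{abstract}

\section{Introduction}
Throughout, $V$ is a set of $n$ elements and ${\cal S}(V)$ consists of its bi-partitions $\{X,V\setminus X\}$, each named by either of its sides.
The {\em corners} of $X,Y\in{\cal S}(V)$ are $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$, which we also regard as bi-partitions.
We say that $X$ and $Y$ {\em cross} if no corner is empty, and call a family without crossing pairs {\em laminar}.
A crossing pair has two {\em resolutions}, $(X\cap Y,X\cup Y)$ and $(X\setminus Y,Y\setminus X)$, each made of two opposite corners.
The support of a weight function $\lambda:{\cal S}(V)\to\RR_+$ is denoted by ${\cal F}(\lambda)$.
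We study the following game between {\em Red} and {\em Blue}.
\begin{description}
\item[Weighted uncrossing game]
\item[Input:] A function $\lambda:{\cal S}(V)\to\RR_+$ with $|{\cal F}(\lambda)|=m$.
\item[Step 1:] The game ends with a win for Red as soon as ${\cal F}(\lambda)$ is laminar.
\item[Step 2:] Red picks crossing members $X,Y$ of ${\cal F}(\lambda)$. Both lose the weight
\[
\alpha:=\min\{\lambda(X),\lambda(Y)\}.
\]
\item[Step 3:] Blue picks one of the two resolutions of $X,Y$. Both of its members gain the weight $\alpha$, and play resumes at {\bf step 1}.
\end{description}
Both players see the current weights, and Blue may answer the same pair differently at different times.

Uncrossing games go back to Hurkens, Lov\'asz, Schrijver and Tardos~\cite{HLST87}, who showed how to turn a family of sets into a chain by intersections and unions in polynomially many steps.
Karzanov~\cite{Kar96} treated bi-partitions in a {\em cross-closed} family, that is, a family containing a resolution of each of its crossing pairs.
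His game has no weights.
Red picks a crossing pair and replaces it by a resolution inside the family, and Blue then puts back one of the two removed members.
Karzanov proved that $O(n^4m)$ iterations suffice; Rizhenko~\cite{Riz24} has since reported $O(\max\{n^2,nm\})$ in place of this bound.
Hirai~\cite{Hir15} replaced the family by a {\em skew-supermodular} function $f$, for which every crossing pair $X,Y$ has a resolution $(X',Y')$ with
\begin{equation}\label{eqn:skew}
f(X)+f(Y)\le f(X')+f(Y').
\end{equation}
He showed that Red wins in $O(n^3m)$ iterations using only such resolutions.
From this he deduced that dual solutions of skew-supermodular cut-covering linear programs can be uncrossed in strongly polynomial time.

In all these games the replacement is made by Red, and the strategies depend on it.
For instance, the key step in~\cite{Hir15} adds up a chain of inequalities~(\ref{eqn:skew}) to certify that one particular resolution of one particular pair may be used.
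It is therefore natural to ask whether strong polynomiality is due to the function $f$, or is a property of the uncrossing operation itself.
The weighted game poses this question.
For integer weights every play is finite, but the standard potential gives only a bound proportional to the total weight; see \cite[Section 3]{Hir15}.
The closest model we know is the ``removal choice'' of da Fonseca, Gerard and Rivier~\cite{FGR25} for untangling segments in the plane, where an adversary picks the inserted segments.
Their bounds also grow with the multiplicities.
Our main result is that no function is needed.

\begin{Thm}\label{thm:main}
Red can win the weighted uncrossing game within $O(n^3m)$ iterations from any input.
The strategy runs in polynomial time and uses the weights only through comparisons.
\end{Thm}

The bound equals that of~\cite{Hir15}, and we do not claim fewer iterations in the games where Red chooses the resolution.
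The gain is that the hypothesis on the resolutions disappears.

Blue can be given still more freedom.
In the {\em corner game}, step~3 lets Blue pick an arbitrary subset of the four corners, each of which gains $\alpha$.
This allows, for example, the replacement of a pair by any two corners, as in the pliable families of~\cite{BCGI24}.
The total weight may now grow, and the standard potential is of no use.

\begin{Thm}\label{thm:corner}
Red can win the corner game within $O(n^4m)$ iterations from any input.
\end{Thm}

Three other natural ways of strengthening Blue destroy the result.

\begin{Prop}\label{prop:five}
Let $n=5$.
\begin{itemize}
\item[{\rm (1)}] In the game without weights, if Blue chooses both the resolution and the member to be put back, then Blue can play forever from a family of three members.
\item[{\rm (2)}] In the weighted game, consider a deterministic strategy for Red that depends only on the supports seen so far. For every $k$ there is an input with $m=3$ and integer weights at most $2^k$ from which Blue can make it take more than $k$ iterations.
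\item[{\rm (3)}] In the weighted game, if Blue may divide $\alpha$ between the two resolutions, then Blue can play forever from an input with $m=3$.
\end{itemize}
\end{Prop}

Thus each iteration involves two decisions: which resolution is used, and which of $X,Y$ survives.
By~\cite{Hir15}, Blue may have the second if the first is governed by a function $f$.
By Theorem~\ref{thm:main}, Blue may have the first if the second is governed by weights $\lambda$.
By Proposition~\ref{prop:five}~(1), Blue cannot be given both.

Section~\ref{sec:proof} contains the proofs.
The new part is a strategy for chords of a polygon; the reduction to that case is Karzanov's.
Section~\ref{sec:implications} gives consequences for cut-covering linear programs and for untangling weighted graphs.

\section{Proof}\label{sec:proof}
A bi-partition {\em splits} a set $Z\subseteq V$ if both of its sides meet $Z$.
We use two standard facts about a crossing pair $X,Y$.
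\begin{itemize}
\item[(F1)] A set that is split by neither $X$ nor $Y$ is split by none of their corners.
\item[(F2)] A bi-partition that crosses neither $X$ nor $Y$ crosses none of their corners.
\end{itemize}
The set in (F1) lies inside a corner, which proves (F1).
The bi-partition $Z$ in (F2) has a side not split by $X$ and a side not split by $Y$.
If these are the same side, then (F1) applies.
Otherwise we may name the sides so that $Z\subseteq X$ and $V\setminus Z\subseteq Y$, which contradicts $X\cup Y\neq V$.
By (F2), a member of the support that crosses no other member keeps this property for the rest of the game.

\paragraph{1.}
Suppose that the sides of a convex polygon are labelled by nonempty sets that partition $V$.
A {\em chord} is a segment joining two vertices, possibly adjacent ones.
Its ends cut the boundary into two paths, so it defines a bi-partition of $V$, and we identify the two.
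Two chords cross as bi-partitions exactly when they are the diagonals of a quadrilateral.
Their corners are then the four sides of this quadrilateral, and a resolution is a pair of opposite sides.

Let the vertices be $a,0,1,\ldots,s+1$ in cyclic order, where $s\ge1$.
We call the chord $ak$ a {\em spoke}, and put $t(k):=\lambda(ak)$.
For $0\le i<j\le s+1$, the chord joining $i$ and $j$ is called an {\em arc}, and is regarded as the interval $[i,j]$ with interior $\Int[i,j]:=\{i+1,\ldots,j-1\}$.
An arc $I=[i,j]$ crosses the spoke $ak$ if and only if $k\in\Int I$.
We write $(I,k)$ for this pair, and call $[i,k]$ and $[k,j]$ the {\em halves} of $I$ at $k$.
The resolutions of $(I,k)$ are
\begin{equation}\label{eqn:res}
([i,k],\,aj)\quad\mbox{and}\quad([k,j],\,ai).
\end{equation}
So in the weighted game Blue picks a half, and the spoke at the discarded end of $I$ gains weight.
We consider positions with the following property.
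\begin{itemize}
\item[(A)] Every member of the support is a chord, and no two arcs of the support cross.
\end{itemize}

\begin{Lem}\label{lem:polygon}
From a position satisfying {\rm (A)}, Red can win the weighted game within $7s^2$ iterations and the corner game within $3s^3$ iterations, keeping {\rm (A)} after every iteration.
\end{Lem}

\begin{proof}
Call an arc of the support {\em live} if $t(k)>0$ for some $k$ in its interior, and {\em dead} otherwise.
Under (A), Red has won when no arc is live.
A dead arc crosses no member of the support, so it stays in the support and stays dead.
Live arcs are pairwise noncrossing diagonals of an $(s+3)$-gon, so there are at most $s$ of them.
Define the {\em degree} of a point $k\in\{0,\ldots,s+1\}$ by
\[
d(k):=t(k)+\sum\{\lambda(I)\mid I\mbox{ is a live arc with an end at }k\}.
\]
Playing $([i,j],k)$ takes $\alpha$ from each of $d(i),d(k),d(j)$, and Blue adds weight only to chords with ends in $\{a,i,k,j\}$.
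Hence, in both games, a degree that is zero remains zero.
In the weighted game, (\ref{eqn:res}) shows moreover that no degree ever increases.

Call a pair $(I,k)$ {\em safe} if $k$ is not interior to any arc of the support properly contained in $I$.
Then every other arc of the support contains $I$, meets $I$ in at most one point, or lies in one of the two halves.
So playing a safe pair preserves (A).
Red will play safe pairs only.

\medskip\noindent
{\em Rounds.}
The strategy is divided into rounds.
At the start of a round Red chooses an inclusion-minimal live arc $I_0$, and a point $k_1\in\Int I_0$ with $t(k_1)$ maximum.
All arcs of the support properly contained in $I_0$ are dead, so $(I_0,k_1)$ is safe.
By (A), these include all arcs of the support with an end in $\Int I_0$.
Therefore
\begin{equation}\label{eqn:start}
d(k)=t(k)\quad(k\in\Int I_0)\quad\mbox{at the start of the round.}
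\end{equation}

If $\lambda(I_0)\le t(k_1)$, the round is {\em short}, and consists of the single move $(I_0,k_1)$.
The arc $I_0$ leaves the support.
A half that is live after this move was not in the support before it, since it would have been dead.
So its weight is the former weight of $I_0$.

If $\lambda(I_0)>t(k_1)$, the round is {\em long}, and Red performs the following {\em descent}.
In step $g=1,2,\ldots$, Red takes $k_g\in\Int I_{g-1}$ with $w_g:=t(k_g)$ maximum, and plays $(I_{g-1},k_g)$.
If one of the halves is live after Blue's answer, Red calls such a half $I_g$ and goes on.
Otherwise the descent stops, and we put $\ell:=g$.

We claim that, just before step $g$,
\begin{itemize}
\item $I_{g-1}$ is a minimal live arc,
\item $t$ has the same values on $\Int I_{g-1}$ as at the start of the round, and
\item $\lambda(I_{g-1})\ge w_g$.
\end{itemize}
This holds for $g=1$; assume it for $g$.
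Then the pair $(I_{g-1},k_g)$ is safe, $\alpha=w_g$, and $t(k_g)$ drops to zero.
Spoke weights change only at $k_g$ and at the ends of $I_{g-1}$.
If $g<\ell$, then $I_g$ is new in the support, as in a short round.
Hence it is a minimal live arc, and its weight is $w_g\ge w_{g+1}$.
This proves the claim.

The points $k_1,\ldots,k_\ell$ are distinct, so $\ell\le s$.
After step $\ell$ we have $t(k_\ell)=0$.
An arc of the support with an end at $k_\ell$ is either one of the last two halves, or an older arc properly contained in $I_{\ell-1}$.
None of these is live.
Thus $d(k_\ell)$ has become zero, and stays zero.
It follows that {\em there are at most $s$ long rounds}.

For the corner game this completes the strategy.
The sum of $|\Int I|$ over all live arcs $I$ is always at most $s^2$, and every short round decreases it.
So there are at most $s^2$ consecutive short rounds.
The number of iterations is at most $(s+1)s^2+s^2\le3s^3$.

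\medskip\noindent
{\em The sweep.}
From now on we consider the weighted game.
A descent may leave some weight on each of the nested arcs $I_1,\ldots,I_{\ell-1}$, and we save a factor $s$ by collecting these remainders.
Let $I_\ell$ be the half picked by Blue in step $\ell$; it is dead.
For $1\le g\le\ell$, let $J_g$ be the half of $I_{g-1}$ at $k_g$ other than $I_g$.
Red ends each long round with a {\em sweep}:
\begin{quote}
for $g=2,3,\ldots,\ell$ in this order, if $0<\lambda(I_{g-1})\le t(k_g)$, then play $(I_{g-1},k_g)$.
\end{quote}
Such a move transfers the whole weight of $I_{g-1}$ to $I_g$ or to $J_g$.
It is safe.
Indeed, an arc of the support properly contained in $I_{g-1}$ at that time either is some $I_h$ with $h\ge g$, or was dead at the start of the round, when $t(k_g)$ was positive.
In neither case is $k_g$ in its interior.
A long round now has at most $2s$ iterations.

To count the short rounds, define
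\[
\phi(I):=|\{k\in\Int I\mid d(k)\ge\lambda(I)\}|,\qquad
\Phi:=\sum_{I\ {\rm live}}\phi(I).
\]
Then $0\le\Phi\le s^2$.
Since degrees never increase, $\phi(I)$ cannot increase while $\lambda(I)$ is unchanged.
In a short round, $I_0$ is replaced by at most one live arc.
This arc has the same weight and a smaller interior, which misses the point $k_1$ counted in $\phi(I_0)$.
So a short round decreases $\Phi$ by at least one.

We show that a long round increases $\Phi$ by at most $4s$.
The only arcs whose weights change are the $I_g$ and the $J_g$, and it suffices to bound their contribution to $\Phi$ at the end of the round.
The arc $I_\ell$ is dead, and $\phi(I_0)\le s$.
The arcs $J_g$ have disjoint interiors, so they contribute at most $s$ in total.

It remains to consider an arc $I_{g-1}$ with $2\le g\le\ell$ that is live at the end of the round.
Its weight does not change after its turn in the sweep, and it was not played at that turn.
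So its final weight exceeds the value of $t(k_g)$ at that turn.
The point $k_g$ is an end of exactly the arcs $I_g,I_{g+1},\ldots,I_e$ among $I_0,\ldots,I_\ell$, for some $e=e(g)\ge g$.
We claim that, at the end of the round,
\begin{equation}\label{eqn:blocked}
d(k)<\lambda(I_{g-1})\quad(k\in\Int I_e).
\end{equation}
If $e=\ell$, then $t$ vanished on $\Int I_e$ at the start of the round, and so does $d$ by~(\ref{eqn:start}).
Suppose that $e<\ell$.
In step $e+1$ of the descent Blue discarded the end $k_g$ of $I_e$, so the spoke $ak_g$ gained $w_{e+1}$ by~(\ref{eqn:res}).
This spoke was not played between that step and the turn of $I_{g-1}$ in the sweep.
Hence $\lambda(I_{g-1})>w_{e+1}$.
On the other hand, by (\ref{eqn:start}) and the choice of $k_{e+1}$, every point of $\Int I_e$ had degree at most $w_{e+1}$ at the start of the round.
This proves~(\ref{eqn:blocked}).

Put $\delta_h:=|\Int I_{h-1}|-|\Int I_h|$, so that $\sum_h\delta_h\le s$.
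By~(\ref{eqn:blocked}),
\[
\phi(I_{g-1})\le|\Int I_{g-1}|-|\Int I_{e(g)}|=\sum_{h=g}^{e(g)}\delta_h .
\]
The term $\delta_h$ occurs here only when $k_g$ is one of the two ends of $I_h$, and hence for at most two values of $g$.
So $I_1,\ldots,I_{\ell-1}$ contribute at most $2s$, and the total contribution is at most $4s$.

Consequently there are at most $s^2+4s\cdot s=5s^2$ short rounds.
The long rounds take at most $2s^2$ iterations in total.
\end{proof}

\paragraph{2.}
We now prove Theorems~\ref{thm:main} and~\ref{thm:corner} together.
The reduction is due to Karzanov~\cite{Kar96}; see also~\cite[Section 2]{Hir15}.
We give it in full because weights raise one extra point: a corner may coincide with a member that Red has set aside, and then it is heavier than expected.

Fix $r\in V$.
When the members of a laminar family are represented by their sides avoiding $r$, any two of them are nested or disjoint.
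In particular there are at most $2n-2$ of them.
Red maintains a partition of the support into three families ${\cal B},{\cal C},{\cal D}$, together with a set $W\subseteq V$, such that:
\begin{itemize}
\item[(B)] ${\cal C}$ is laminar and is represented by the sides avoiding $r$. For every $C\in{\cal C}$, no member of ${\cal D}$ splits $C\cap W$ or $C\setminus W$.
\end{itemize}
Initially ${\cal B}={\cal F}(\lambda)$, while ${\cal C}$, ${\cal D}$ and $W$ are empty.
Red only plays pairs in ${\cal D}$.
Every corner that gains weight is placed in ${\cal D}$, and is removed from ${\cal B}$ or ${\cal C}$ if it was there.
By (F1), this preserves (B).

Whenever ${\cal D}$ is laminar, Red does the following.
\begin{itemize}
\item If ${\cal B}={\cal C}=\emptyset$, the game is won.
\item If ${\cal C}=\emptyset\neq{\cal B}$, Red removes a member from ${\cal B}$, calls it $W$, and sets ${\cal C}\leftarrow{\cal D}$ and ${\cal D}\leftarrow\{W\}$. Then (B) holds.
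\item If ${\cal C}\neq\emptyset$, Red moves an inclusion-maximal $C\in{\cal C}$ to ${\cal D}$. Each remaining member of ${\cal C}$ lies inside $C$ or is disjoint from it, so (B) still holds.
\end{itemize}
Only in the last case can ${\cal D}$ cease to be laminar.
Suppose that it does, and let $Y_1,\ldots,Y_s$ be the members of ${\cal D}$ that cross $C$.
We explain how Red makes ${\cal D}$ laminar again.

Each $Y_k$ splits $C$, but splits neither $C\cap W$ nor $C\setminus W$.
So these two sets are nonempty, and we can choose the sides so that $Y_k\cap C=C\cap W$ for all $k$.
The sets $Y_k$ are pairwise noncrossing, all contain $C\cap W$, and all avoid $C\setminus W$.
Hence we may number them so that $Y_1\subset Y_2\subset\cdots\subset Y_s$.
The $s+3$ sets
\[
C\cap W,\quad Y_1\setminus C,\quad Y_2\setminus Y_1,\ \ldots,\ Y_s\setminus Y_{s-1},\quad V\setminus(Y_s\cup C),\quad C\setminus W
\]
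are nonempty and partition $V$; in particular $s\le n-3$.
Use them, in this order, to label the sides of a polygon with vertices $a,0,1,\ldots,s+1$, beginning with the side $a0$.
Then $Y_k$ is the spoke $ak$, and $C$ is the arc $[0,s+1]$.

Let ${\cal D}'$ denote the set of members of ${\cal D}$ that are chords of this polygon.
The other members of ${\cal D}$ cross nothing in ${\cal D}$, and by (F2) this remains true.
So it is enough to make ${\cal D}'$ laminar.
The restriction of $\lambda$ to ${\cal D}'$ satisfies (A), because $C$ crosses no arc and ${\cal D}\setminus\{C\}$ is laminar.
Red starts a {\em run} of the strategy of Lemma~\ref{lem:polygon} on this restriction.

The restriction evolves by the rules of the game unless Blue adds weight to a chord lying in ${\cal B}\cup{\cal C}$.
Such a chord enters ${\cal D}'$ with more weight than the rules prescribe.
But (A) depends only on the support, so it still holds.
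In this event Red abandons the run, and starts a new one from the current position on the same polygon.

Every run is thus started by a member leaving ${\cal B}\cup{\cal C}$.
The family ${\cal B}$ never grows, and ${\cal C}$ is refilled at most $m$ times, each time with at most $2n-2$ members.
So there are at most $2nm$ runs.
By Lemma~\ref{lem:polygon}, Red wins the weighted game within $14n^3m$ iterations, and the corner game within $6n^4m$ iterations.
The support always has $m+O(n)$ members, and each move is found by polynomially many set operations and comparisons of current weights.
\qed

\paragraph{3.}
Finally we prove Proposition~\ref{prop:five}.
Let $V$ be the set of integers modulo $5$, and put $X_i:=\{i,i+1\}$.
Singletons cross nothing, and we ignore them.
The members $X_i$ and $X_j$ cross exactly when $j=i\pm1$.
One resolution of $X_i,X_{i+1}$ consists of two singletons.
The other, which we call {\em long}, consists of a singleton and $X_{i+3}$.

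Suppose that the family is a {\em triple} $\{X_{i-1},X_i,X_{i+1}\}$, with {\em middle} $X_i$ and two {\em ends}.
Red has to pick the middle and an end $X_{i+\sigma}$, where $\sigma=\pm1$.
The long resolution creates $X_{i-2\sigma}$.
If the old middle survives and the chosen end does not, the family is again a triple, whose middle is the other end $X_{i-\sigma}$.
Blue can repeat this forever, which proves~(1).

Now let the chosen end, the middle and the other end have weights $x,y,z$ respectively, with $y>x$.
After the long resolution, the new middle has weight $z$, and the new ends have weights $y-x$ and $x$.
Any three positive weights on the new triple arise in this way from positive weights on the old one, and the maximum at most doubles in going back.
To prove~(2), follow the given strategy for $k$ iterations against the answers used for~(1).
Put weight $1$ on the members of the last triple, and go back $k$ times.
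The resulting input produces the same sequence of supports, and the last of them is not laminar.

For~(3), Blue keeps a triple whose weights satisfy
\begin{equation}\label{eqn:inv}
\max\{x,z\}<y<x+z,
\end{equation}
starting from $(x,y,z)=(2,3,2)$.
When Red picks the end of weight $x$, we have $\alpha=x$.
By~(\ref{eqn:inv}) there is a number $\beta$ with $0<x+z-y<\beta<\min\{x,z\}$.
Blue gives $\beta$ to the long resolution and $x-\beta$ to the other one.
The new middle has weight $z$, and the new ends have weights $y-x$ and $\beta$.
These weights satisfy~(\ref{eqn:inv}) again.
\qed

\section{Implications}\label{sec:implications}
Consider a graph $G=(V,E)$ with costs $c:E\to\RR_+$, and an arbitrary function $f:{\cal S}(V)\to\RR_+$.
Let $\delta X$ be the set of edges joining the two sides of $X$.
The cut-covering LP asks for a cheapest $x:E\to\RR_+$ with $\sum_{e\in\delta X}x(e)\ge f(X)$ for all $X$.
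Its dual is to maximize $\langle f,\lambda\rangle:=\sum_X f(X)\lambda(X)$ over $\lambda:{\cal S}(V)\to\RR_+$ subject to
\[
\sum_{X:\,e\in\delta X}\lambda(X)\le c(e)\quad(e\in E).
\]
For either resolution $(X',Y')$ of $X,Y$, no edge lies in more of the cuts $\delta X',\delta Y'$ than of the cuts $\delta X,\delta Y$.
So every iteration of the weighted game preserves dual feasibility, whatever Blue does.
We may therefore let any procedure that returns a resolution of a given crossing pair take the role of Blue.
We call such a procedure a {\em resolution oracle}.

\begin{Thm}\label{thm:oracle}
Given any resolution oracle, a feasible $\lambda$ with $|{\cal F}(\lambda)|=m$ can be turned into a feasible $\lambda^*$ with laminar support in strongly polynomial time, by $O(n^3m)$ uncrossings that all follow the oracle.
If every answer $(X',Y')$ to a pair $X,Y$ satisfies $f(X)+f(Y)\le f(X')+f(Y')+\Delta$, where $\Delta\ge0$, then
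\[
\langle f,\lambda^*\rangle\ge\langle f,\lambda\rangle-\frac{n^2\Delta}{8}\sum_X\lambda(X).
\]
\end{Thm}

\begin{proof}
Apply Theorem~\ref{thm:main}.
The weights are only added, subtracted and compared, and their sum is constant.
So for rational input all numbers have polynomial size.
For the inequality we use the standard potential $\sum_X|X||V\setminus X|\lambda(X)$, which is initially at most $(n^2/4)\sum_X\lambda(X)$.
An iteration decreases it by $2\alpha$ times the product of the sizes of the two unused corners, and hence by at least $2\alpha$.
The same iteration decreases the objective by at most $\Delta\alpha$.
\end{proof}

For skew-supermodular $f$ we can take $\Delta=0$, and recover \cite[Theorem 2]{Hir15}.
Even in this case something is gained: whenever both resolutions satisfy~(\ref{eqn:skew}), the choice can be left to any secondary criterion.
The oracle is only asked about pairs in the current support, and each answer is used at once.
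Thus a weighted subfamily of a cross-closed family can be uncrossed without a membership test, provided that one admissible resolution can be produced for each crossing pair.

The answers may also depend on the whole current solution, as they do in geometric untangling.
Consider a graph with positive edge weights, drawn with straight edges on $N$ points in convex position.
A {\em weighted flip} is one iteration of the weighted game on its edges, regarded as chords.
It preserves the weighted degree of every point.
For a multigraph with $M$ edges in convex position, $O(M\log M)$ flips of single edges suffice against an adversary who picks the inserted edges~\cite{FGR25}.
When parallel edges are flipped together, the dependence on $M$ disappears.

\begin{Prop}\label{prop:convex}
A weighted graph on $N$ points in convex position can be made crossing-free by $O(N^3)$ weighted flips, even if an adversary picks the inserted edges.
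If the graph is connected, this can be done keeping it connected throughout.
\end{Prop}

\begin{proof}
Number the points $1,\ldots,N$ in cyclic order.
Suppose that the edges among $1,\ldots,k-1$ are pairwise noncrossing, as is the case for $k=4$.
Then the edges among $1,\ldots,k$ satisfy (A) with $a=k$, and flipping them creates only edges among these points.
By Lemma~\ref{lem:polygon}, they become pairwise noncrossing after at most $7(k-3)^2$ flips.
Summing over $k$ proves the first statement.

For the second, it suffices to show that Blue can always keep the graph connected.
Let $p_1p_3$ and $p_2p_4$ be the crossing edges, and let $H$ be the graph without them.
Every component of $H$ contains some $p_i$.
If both resolutions disconnect the graph, then $H$ has no path from $\{p_1,p_2\}$ to $\{p_3,p_4\}$, and none from $\{p_2,p_3\}$ to $\{p_4,p_1\}$.
Then the four points lie in different components of $H$, and the graph was disconnected before the flip.
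\end{proof}

In particular, a closed walk through points in convex position can be untangled by $O(N^3)$ weighted flips, keeping the number of visits to each point, however large these numbers are.

We do not know whether the exponents in Theorems~\ref{thm:main} and~\ref{thm:corner} are best possible.
By the reduction in Section~\ref{sec:proof}, any improvement of the bounds in Lemma~\ref{lem:polygon} would carry over to them.

\begin{thebibliography}{9}
\small

\bibitem{BCGI24}
I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur,
Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions,
{\em Algorithmica} {\bf 86} (2024), 2575--2604.

\bibitem{FGR25}
G. D. da Fonseca, Y. Gerard, and B. Rivier,
Untangling segments in the plane,
arXiv:2501.12306, 2025.

\bibitem{Hir15}
H. Hirai,
On uncrossing games for skew-supermodular functions,
arXiv:1509.08575, 2015.

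\bibitem{HLST87}
C. A. J. Hurkens, L. Lov\'asz, A. Schrijver, and \'E. Tardos,
How to tidy up your set-system?,
in: {\em Combinatorics} (Eger, 1987), Colloquia Mathematica Societatis J\'anos Bolyai 52,
North-Holland, Amsterdam, 1988, pp. 309--314.

\bibitem{Kar96}
A. V. Karzanov,
How to tidy up a symmetric set-system by use of uncrossing operations,
{\em Theoretical Computer Science} {\bf 157} (1996), 215--225.

\bibitem{Riz24}
K. Rizhenko,
Improved first player strategy for the zero-sum sequential uncrossing game,
{\em Ural Mathematical Journal} {\bf 10} (2024), no. 1, 136--146.

\end{thebibliography}
\end{document}
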